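# Posterior Variances at the Cost of Posterior Means: Gaussian Process Optimization in Near-optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) posterior supported on $m$ points returns the mean at a candidate in $O(m)$ operations, but the variance takes $O(m^2)$. This gap dominates the runtime of sparse GP optimization methods such as BBKB.

We show that the gap disappears when candidates are scored in large batches. For every kernel, the variances of $N$ arbitrary candidates can all be estimated to relative error $\varepsilon$ in $\widetilde O((Nm+m^2\sqrt N)/\varepsilon^2)$ operations, or $\widetilde O((Nm+m^\omega)/\varepsilon^2)$ with fast matrix multiplication. The estimator reads kernel values between different candidates, although no variance depends on them. Reductions from triangle detection and online matrix-vector multiplication indicate that this access, the approximation and the batching are all needed.

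As a consequence, GP optimization over $A$ candidates can achieve regret $\widetilde O(\sqrt{T\gamma_T})$ with $O(\log\log T)$ batches in time $O(T)+\widetilde O(A\gamma_T+\gamma_T^\omega)$. For $A\ge\gamma_T^{\omega-1}$ this is optimal in the worst case, up to logarithms.

## 1 Introduction

In GP optimization a learner uses $T$ noisy evaluations to maximize an unknown function over $A$ candidates. Most algorithms repeat three steps:

1. score the candidates with the posterior mean and variance;
2. evaluate one candidate, or a batch of them;
3. update the posterior.

Besides regret, the learner pays for rounds of experiments and for computation. The guarantees are usually expressed through the maximum information gain $\gamma_T$.

**Experimental scalability.** Desautels et al. (2014) build batches by updating variances before feedback arrives. Li and Scarlett (2022) show that $O(\log\log T)$ batches suffice for regret $\widetilde O(\sqrt{T\gamma_T})$, and Ma et al. (2026) refine their analysis. This regret is optimal up to logarithms for every non-constant kernel (Ma and Scarlett, 2026).

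**Computational scalability.** Our starting point is BBKB (Calandriello et al., 2020), which showed that batching also saves computation. It keeps a dictionary of $m=\widetilde O(\gamma_T)$ points and rebuilds it only between batches. Its remaining bottleneck is the variance, which costs $O(m^2)$ per candidate. Its authors avoid some of these evaluations by lazy updates, without a worst-case gain. Later methods combine sparse posteriors with elimination (Vakili et al., 2022), or repeat evaluations so that fewer sweeps over the candidates are needed (Calandriello et al., 2022). They leave the cost of a sweep unchanged.

**State of the art.** Computing $N$ variances exactly is a matrix product. It costs $O(Nm^2)$, or $O(Nm^{\omega-1})$ by fast square multiplication when $N\ge m$. Rectangular multiplication lowers the exponent further, but is not known to give $\widetilde O(Nm)$ for $N$ polynomial in $m$. The same cost appears in ridge leverage score sampling (Musco and Musco, 2017, Lem. 6) and in low-rank approximation (Bakshi et al., 2020). Garg and Dereziński (2025) reduce it by accepting a coarser approximation.

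With explicit features, a variance is a squared norm and random projections estimate it quickly (Spielman and Srivastava, 2011). With a general kernel, it is a difference of two nearly equal numbers, and estimating one of them to constant relative error is useless. Lanczos approximations (Pleiss et al., 2018) are fast, but their accuracy depends on the spectrum. We know of no earlier method that beats the matrix product and guarantees relative accuracy for every candidate and every kernel.

**Contributions.** Theorem 1 shows that, in a large batch, a variance costs no more than a mean, up to logarithms. It assumes nothing about the spectrum or about the effective dimension of the candidates. Theorem 2 identifies the ingredients that this speedup requires. Theorem 3 applies it to GP optimization.

| Method | Regret | Batches | Time |
|---|---|---|---|
| BBKB | $\widetilde O(\gamma_T\sqrt T)$ | $\widetilde O(\gamma_T)$ | $\widetilde O(TA\gamma_T^2)$ |
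| Calandriello et al. (2022) | $\widetilde O(\gamma_T\sqrt T)$ | $\widetilde O(\gamma_T)$ | $\widetilde O(T+A\gamma_T^3+\gamma_T^4)$ |
| Algorithm 3 with exact variances | $\widetilde O(\sqrt{T\gamma_T})$ | $O(\log\log T)$ | $\widetilde O(T+A\gamma_T^{\omega-1}+\gamma_T^\omega)$ |
| **Algorithm 3** | $\widetilde O(\sqrt{T\gamma_T})$ | $O(\log\log T)$ | $\widetilde O(T+A\gamma_T+\gamma_T^\omega)$ |

The third row only combines known ideas. The step from the third row to the fourth is what requires Theorem 1.

## 2 Preliminaries

**Setting.** The decision set $\mathcal A$ has $A$ elements. The kernel $k(x,x')=\phi(x)^\top\phi(x')$ is positive semidefinite (PSD) and satisfies $k(x,x)\le1$. The function $f$ has norm at most $F$ in its reproducing kernel Hilbert space. Evaluating $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\xi^2)$ noise. The regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

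For lists $X,S$ we write $K_{XS}$ for the matrix of kernel values. We fix $\lambda\ge1$ and set
$$\gamma_T=\max_{X\in\mathcal A^T}\tfrac12\log\det(I+K_{XX}/\lambda).$$

**Cost model.** The kernel is accessed only through evaluations. A kernel evaluation, a real arithmetic operation, a square root, a comparison and a random draw each cost one unit. We fix any $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied, and hence inverted, in time $O(n^\omega)$. Classical arithmetic corresponds to $\omega=3$. The notation $\widetilde O$ hides powers of logarithms of the problem sizes, of $1/\delta$, and of the number $\kappa$ defined next.

**Exact and sparse posteriors.** A *posterior of order $m$* is a PSD kernel
$$c(x,x')=k(x,x')-K_{xS}\,M\,K_{Sx'},\qquad k(x,x)/\kappa\le c(x,x)\le k(x,x), \tag{1}$$
given by a list $S$ of $m$ points, a symmetric matrix $M$ and a number $\kappa\ge1$.

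The exact posterior at noise level $\nu>0$ has $M=(K_{SS}+\nu I)^{-1}$. Its variance is
$$\sigma_S^2(x)=\phi(x)^\top\Big(I+\nu^{-1}\sum_{s\in S}\phi(s)\phi(s)^\top\Big)^{-1}\phi(x).$$
Hence $\kappa=1+m/\nu$ is valid, and variances do not increase when $S$ grows. Taking successive Schur complements gives
$$\det(I+K_{SS}/\nu)=\prod_{i=1}^m\big(1+\sigma^2_{(s_1,\dots,s_{i-1})}(s_i)/\nu\big). \tag{2}$$

The sparse posterior of BBKB after $t$ evaluations also has the form (1), once multiplied by $\lambda$. There $S$ is the dictionary and $\kappa=1+t/\lambda$.

## 3 Efficient Batch Variances and GP Optimization

### 3.1 The algorithm

**Estimating variances.** Multiplying the posterior covariance of up to $m$ candidates by one vector costs $O(m^2)$, the same as computing a single variance. A product with a random sign vector gives an unbiased estimate of the whole diagonal (Bekas et al., 2007). This is where the kernel values between candidates enter. They cancel the off-diagonal entries of $K_{XS}MK_{SX}$, which brings the error from the scale of the prior down to the scale of the posterior.

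Two obstacles remain. First, the candidates may be strongly correlated under the posterior. We remove the correlations by conditioning on a random *pilot* set, shared by all groups of candidates. Second, large variances may hide small ones. We therefore rescale each candidate separately.

> **Algorithm 1: BatchVar.** *Input:* a posterior (1), a set $X$ of $N$ candidates, $\varepsilon$, $\delta$.
>
> Candidates with $k(x,x)=0$ have variance zero and are set aside. Initialize $u(x)=k(x,x)$ and put
> $$b=\min\{m,\lceil\sqrt N\rceil\},\qquad \ell=\big\lceil8\log\big(N(\lceil\log_2\kappa\rceil+1)/\delta\big)\big\rceil.$$
> Let $C_{xx'}=c(x,x')/\sqrt{u(x)u(x')}$ for the current $u$. A *probe* consists of three steps. It never forms $C$ or $R$.
>
> (a) Draw a pilot list $J$ of $b$ independent uniform elements of $X$. Compute $L$ with $LL^\top=(C_{JJ}+I)^{-1}$. Let $R=C-C_{XJ}LL^\top C_{JX}$.
>
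> (b) Permute $X$ uniformly and cut it into $\lceil N/b\rceil$ groups of size at most $b$. Let $G(x)$ be the group of $x$.
>
> (c) Draw independent uniform signs $h\in\{\pm1\}^b$ and $g\in\{\pm1\}^X$. For every $x$, return
> $$Z(x)=(C_{xJ}Lh)^2+g_x\sum_{x'\in G(x)}R_{xx'}g_{x'}.$$
>
> Let $\mathrm{Est}_p$ be the coordinatewise median of $\ell$ averages, each over $p$ fresh probes.
>
> 1. Repeat $\lceil\log_2\kappa\rceil$ times: compute $\mathrm{Est}_{768}$, and halve $u(x)$ wherever $\mathrm{Est}_{768}(x)\le3/8$.
> 2. Return $\hat v(x)=u(x)\,\mathrm{Est}_{\lceil48/\varepsilon^2\rceil}(x)$.

If $m=0$ we simply return $k(x,x)$.

**Selecting a batch.** The next routine adds points until every variance is below a threshold. It combines threshold dictionaries (Engel et al., 2004) with sampling and pruning (Kumar et al., 2013). Exact variances are computed only on small samples.

> **Algorithm 2: Cover.** *Input:* a set $U$, an initial list $S$, a noise level $\nu$, thresholds $\theta(x)>0$, a cap $q$, $\varepsilon$, $\delta$.
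>
> Put $P=\lceil\log_2(2|U|/\delta)\rceil$. Repeat $P$ times, or until $U$ is empty:
>
> 1. Draw $2q$ independent uniform elements of $U$. In order, append each draw $x$ to $S$ if currently $\sigma_S^2(x)>\theta(x)$. As soon as this call has appended $q$ points in total, return $(S,\textit{full})$.
> 2. Run BatchVar on $U$ with accuracy $\varepsilon$ and failure probability $\delta/(2P)$. Delete every $x$ with $\hat v(x)\le(1+\varepsilon)\theta(x)$.
>
> Return $(S,\textit{done})$.

**Optimizing.** The outer loop is batched elimination (Li and Scarlett, 2022). As in Calandriello et al. (2022), repeated evaluations keep the number of distinct points small. For $T\ge4$ let
$$B=\lceil\log_2\log_2T\rceil,\qquad \beta=\sqrt\lambda F+\xi\sqrt{2\log(4AB/\delta)},\qquad \delta'=\frac{\delta}{2B(1+\log_2T)}.$$

> **Algorithm 3.** Set $\mathcal A_1=\mathcal A$. Stop whenever $T$ evaluations have been made. For $j=1,\dots,B$:
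>
> 1. Let $n_j=\lceil T^{1-2^{-j}}\rceil$. For $q=1,2,4,\ldots\le n_j$, set $r=\lfloor n_j/q\rfloor$ and call Cover on $\mathcal A_j$ with an empty list, $\theta\equiv\nu=\lambda/r$, cap $q$, accuracy $1/3$ and failure probability $\delta'$. Keep the first result $(S,\textit{done})$. If there is none, set $\mathcal A_{j+1}=\mathcal A_j$ and skip steps 2 and 3.
> 2. In one batch, evaluate each point of $S$ exactly $r$ times. From the averages $\bar y$, compute $\mu(x)=K_{xS}(K_{SS}+\nu I)^{-1}\bar y$ on $\mathcal A_j$.
> 3. Set $\mathcal A_{j+1}=\{x\in\mathcal A_j:\mu(x)\ge\max_{\mathcal A_j}\mu-2\beta\sqrt{2/r}\}$.
>
> Spend the remaining evaluations on any point of $\mathcal A_{B+1}$.

### 3.2 Computational analysis

Let $\mathsf M(m,b)$ be the cost of multiplying an $m\times m$ matrix by an $m\times b$ matrix.

**Theorem 1.** *For every posterior of order $m$, every set $X$ of $N$ candidates and all $\varepsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$ BatchVar returns*
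$$|\hat v(x)-c(x,x)|\le\varepsilon\,c(x,x)\qquad\text{for all }x\in X.$$
*It always runs in time*
$$O\Big((\varepsilon^{-2}+\log\kappa)\,\ell\,\big(Nm+\mathsf M(m,b)\big)\Big)=\widetilde O\Big(\varepsilon^{-2}\big(Nm+\min\{m^2\sqrt N,\;m^\omega\}\big)\Big).$$

Thus $N$ variances cost about as much as $N$ means and $\sqrt N$ exact variances. With classical arithmetic, the cost per candidate is $\widetilde O(m/\varepsilon^2)$ once $N\ge m^2$. The bound $\mathsf M(m,\sqrt m)=O(m^{2.05})$ (Le Gall, 2012) lowers this threshold to $N\ge m^{1.1}$. It also keeps the runtime at constant accuracy within a factor $\widetilde O(m^{0.05})$ of $m^2+Nm$ for every $N$.

**Proof sketch.** The central fact is that $b$ random pilot points decorrelate a random group of $b$ candidates.

**Lemma 1.** *Let $C$ be PSD with diagonal at most $1$, and let $R$ be as in step (a). For every $x$,*
$$\mathbb E\,\frac1N\sum_{x'\in X}R_{xx'}^2\le\frac{C_{xx}}{b+1}.$$

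The part of the variance explained by the pilot is a squared norm, which the first term of $Z(x)$ estimates. The second term estimates the rest, and Lemma 1 controls its noise.

**Lemma 2.** *If $c(x,x)\le u(x)$ for all $x$, then $\mathbb EZ(x)=C_{xx}$ and $\operatorname{Var}Z(x)\le3C_{xx}$ for all $x$. For any positive $u$, a probe costs $O(Nm+\mathsf M(m,b))$.*

The halving rounds bring every $C_{xx}$ into $[1/4,1]$, where additive accuracy becomes relative accuracy. Appendix A gives the proofs.

Lemma 1 is a Gaussian form of correlation rounding (Barak et al., 2011), and its proof uses a leave-one-out argument in the style of Cohen et al. (2015). Deflating before probing is also known for estimating a trace (Meyer et al., 2021) and for estimating a diagonal in Euclidean norm (Baston and Nakatsukasa, 2022). Here one deflation serves all groups, and every entry has its own relative guarantee.

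**What the speedup needs.** The online matrix-vector (OMv) conjecture states that an $n\times n$ Boolean matrix cannot be multiplied with $n$ vectors, revealed one at a time, in total time $O(n^{3-a})$ for any $a>0$ (Henzinger et al., 2015). Parts 2 and 3 below are reductions, and their conclusions hold in the model of computation of the assumed algorithm.

**Theorem 2.** *Consider algorithms that, with probability $2/3$, estimate all $N$ variances of an exact posterior of order $m$ to relative error $\varepsilon$, where $1/\nu$ is polynomial in $m$ and $N$.*

1. *For $\varepsilon=1/2$, $\Omega(Nm)$ kernel evaluations are necessary.*
2. *Suppose that, after polynomial preprocessing of the posterior, one batch of some size $N\ge1$ can be handled with $\varepsilon=1/2$ in time $O(m^{2-a})$, for some $a>0$. Then the OMv conjecture fails.*
3. *Suppose that time $\widetilde O(Nm+m^\omega)$ is achieved in one of two ways:*
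   - *for $\varepsilon=1/2$, without evaluating the kernel between different candidates; or*
   - *for every $\varepsilon$, with polylogarithmic dependence on $1/\varepsilon$.*

   *Then triangles in graphs with $V$ vertices can be detected in time $\widetilde O\big(V^{\omega-(\omega-2)^2/(\omega-1)}\big)$.*

Under OMv, a batch processed on its own must therefore contain $m^{1-o(1)}$ candidates to reach cost $\widetilde O(m)$ per candidate. Either variant in part 3 would detect triangles polynomially faster than the matrix multiplication it uses. For $\omega=3$ it would give time $\widetilde O(V^{2.5})$.

### 3.3 Regret analysis

**Theorem 3.** *Let $\Gamma=\max\{1,6\gamma_T\}$. Algorithm 3 uses at most $\lceil\log_2\log_2T\rceil+1$ batches and always runs in time*
$$O(T)+\widetilde O(A\Gamma+\Gamma^\omega).$$
*With probability at least $1-\delta$,*
$$R_T\le16(B+1)\,\beta\sqrt{\Gamma T}.$$

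The algorithm does not need to know $\gamma_T$.

**Discussion.** For completeness, we check that the term $A\gamma_T$ is needed. The argument adapts the clustering instances used in kernel query lower bounds (Fernandez et al., 2019).

**Proposition 1.** *Let $A\ge32$, $D\ge1$ and $F=\xi=\lambda=1$. For every algorithm making at most $AD/512$ kernel evaluations, there is an instance with kernel rank at most $D+1$, hence $\gamma_T=O(D\log T)$, on which $\mathbb ER_T\ge\min\{T/4,\sqrt{AT}/32\}$.*

With so few evaluations, the regret is of the same order as if the kernel were ignored. Whenever the kernel offers more than a polylogarithmic gain, near-optimal regret therefore takes worst-case time $\Omega(T+A\gamma_T/\log T)$. Theorem 3 matches this up to logarithms if $A\ge\gamma_T^{\omega-1}$ or $T\ge\gamma_T^\omega$.

**Proof sketch.** Write $\rho=(1+\varepsilon)/(1-\varepsilon)$.

**Lemma 3.** *Let $n$ be the initial length of $S$ plus $q$. Cover always runs in time $\widetilde O((|U|n+n^\omega)/\varepsilon^2)$. With probability at least $1-\delta$, it either returns* full *or ensures $\sigma_S^2(x)\le\rho\,\theta(x)$ for every $x$ in the initial set $U$.*

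In Algorithm 3, each appended point at least doubles the determinant (2). Hence Cover cannot fill a cap larger than $3\gamma_T$. The first cap that it does not fill gives a batch after which all surviving candidates have variance $O(\lambda\Gamma/n_j)$. The usual elimination argument then applies. Appendix B gives the proofs.

## 4 Extensions

**Greedy batches with a worst-case guarantee.** GP-BUCB (Desautels et al., 2014) freezes the mean and repeatedly maximizes $\mu+\alpha\sigma$, updating the variance after each choice. With incremental Cholesky updates, choosing $p$ points after $m$ observations costs $O(A(m+p)^2)$. Cover performs this selection at linear cost per candidate, up to a factor $\rho$ in the exploration parameter.

**Proposition 2.** *Let $k(x,x)=1$ on $\mathcal A$. Let a list $S$ of $m$ points, values $\mu(x)$, a number $\alpha>0$ and a batch size $p$ be given. With probability $1-\delta$, in time $\widetilde O\big(\varepsilon^{-3}(A(m+p)+(m+p)^\omega)\big)$ one can select $x_1,\dots,x_p$ such that*
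$$\mu(x_i)+\alpha\sigma_{i-1}(x_i)\ge\max_{x\in\mathcal A}\big\{\mu(x)+(\alpha/\rho)\,\sigma_{i-1}(x)\big\}\qquad\text{for all }i.$$
*Here $\sigma_i^2$ is the exact variance at noise level $\lambda$ given $S,x_1,\dots,x_i$.*

The case $\mu=0$ is uncertainty sampling, which BBKB uses for initialization.

**Limitations.** We do not know whether the additive term $\gamma_T^\omega$ can be removed. The analysis assumes exact arithmetic, the constants are not optimized, and we report no experiments.

## A Controlling posterior correlations

### A.1 Decorrelation (proof of Lemma 1)

Write $C_{xx'}=\psi_x^\top\psi_{x'}$ with $\|\psi_x\|\le1$. Let $J=(j_1,\dots,j_b)$, let $j_{b+1}$ be one more independent uniform draw, and put
$$H_n=I+\sum_{i\le n}\psi_{j_i}\psi_{j_i}^\top.$$
By the Woodbury identity, $R_{xx'}=\psi_x^\top H_b^{-1}\psi_{x'}$. In particular, $R$ is PSD. The quantity to be bounded is $\mathbb ER_{x,j_{b+1}}^2$.

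For $\psi=\psi_{j_{b+1}}$, the Sherman–Morrison formula gives
$$H_b^{-1}\psi=(1+\psi^\top H_b^{-1}\psi)\,H_{b+1}^{-1}\psi,$$
and the scalar factor is at most $2$. The matrix $H=H_{b+1}$ is a symmetric function of $b+1$ exchangeable draws. Therefore
$$
\begin{aligned}
\mathbb ER_{x,j_{b+1}}^2&\le4\,\mathbb E(\psi_x^\top H^{-1}\psi_{j_{b+1}})^2=\frac4{b+1}\,\mathbb E\sum_{i=1}^{b+1}(\psi_x^\top H^{-1}\psi_{j_i})^2\\
&=\frac4{b+1}\,\mathbb E\,\psi_x^\top H^{-1}(H-I)H^{-1}\psi_x\le\frac{\|\psi_x\|^2}{b+1}.
\end{aligned}
$$
The last step uses $(s-1)/s^2\le1/4$ for $s\ge1$. ∎

### A.2 A single probe (proof of Lemma 2)

**Mean and variance.** Condition on the pilot and the groups. The two terms of $Z(x)$ are then independent.

Let $a=L^\top C_{Jx}$, so that $\|a\|^2=C_{xx}-R_{xx}\le C_{xx}\le1$. The first term is $(a^\top h)^2$. Its mean is $\|a\|^2$ and its variance is at most $2\|a\|^4\le2C_{xx}$. The second term has mean $R_{xx}$ and variance $\sum_{x'\in G(x)\setminus\{x\}}R_{xx'}^2$.

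The conditional mean of $Z(x)$ is thus the constant $C_{xx}$, so its variance equals its expected conditional variance. The groups are independent of $R$. Each $x'\ne x$ lies in $G(x)$ with probability at most $(b-1)/(N-1)\le b/N$. By Lemma 1,
$$\operatorname{Var}Z(x)\le2C_{xx}+\frac bN\sum_{x'}\mathbb ER_{xx'}^2\le3C_{xx}.$$

**Cost.** Let $D=\operatorname{diag}(u)$, $Y=K_{SX}D^{-1/2}$ and $K'=D^{-1/2}K_{XX}D^{-1/2}$. Then $C=K'-Y^\top MY$. A subscript on $Y$ selects columns.

We evaluate $Y$, $K'_{XJ}$ and the block $K'_{GG}$ of every group $G$. This costs $O(Nm)$ because $b\le m$. Forming all the vectors $Y_Gg_G$ also costs $O(Nm)$.

The only products with $M$ are
$$W=MY_J,\qquad w_G=M(Y_Gg_G)\quad\text{for each group }G.$$
These $b+\lceil N/b\rceil$ matrix-vector products can be done together. If $b=\lceil\sqrt N\rceil$, there are at most $2b$ of them, and they cost $O(\mathsf M(m,b))$. Otherwise $b=m<\sqrt N$, and classical multiplication costs $O((m+N/m)m^2)=O(Nm)$.

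Computing $C_{JJ}=K'_{JJ}-Y_J^\top W$ and $L$ costs $O(b^2m+b^3)=O(Nm)$. The first terms of $Z$ are the squared entries of
$$K'_{XJ}(Lh)-Y^\top(W(Lh)),$$
which costs $O(Nm)$. For the second terms, compute for each group
$$a_G=L\,L^\top\big(K'_{JG}g_G-Y_J^\top w_G\big),$$
$$R_{GG}g_G=K'_{GG}g_G-Y_G^\top w_G-K'_{GJ}a_G+Y_G^\top(Wa_G).$$
This costs $O(bm)$ per group and $O(Nm)$ in total. ∎

### A.3 From additive to relative error (proof of Theorem 1)

Suppose that $C_{xx}\le1$ for all $x$ when $\mathrm{Est}_p$ is called. By Lemma 2 and Chebyshev's inequality, an average of $p$ probes is within $\sqrt{12C_{xx}/p}$ of $C_{xx}$ with probability at least $3/4$. By Hoeffding's inequality,
$$|\mathrm{Est}_p(x)-C_{xx}|\le\sqrt{12C_{xx}/p} \tag{3}$$
fails with probability at most $e^{-\ell/8}$, conditionally on the past.

There are $\lceil\log_2\kappa\rceil+1$ calls. By a union bound, with probability at least $1-\delta$, inequality (3) holds for every $x$ in every call that starts with diagonal at most $1$. We work on this event.

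Initially $1/\kappa\le C_{xx}\le1$. For $p=768$, the error in (3) is at most $1/8$. Hence $u(x)$ is halved only if $C_{xx}\le1/2$, and by induction the diagonal stays at most $1$. Also, $u(x)$ is always halved if $C_{xx}\le1/4$. Since $C_{xx}$ never decreases, it lies in $[1/4,1]$ after $\lceil\log_2\kappa\rceil$ rounds.

In the last call, the error in (3) is at most $\frac\varepsilon2\sqrt{C_{xx}}\le\varepsilon C_{xx}$. Multiplying by $u(x)$ proves the accuracy claim. The algorithm makes $O((\varepsilon^{-2}+\log\kappa)\ell)$ probes, so Lemma 2 gives the runtime. ∎

## B Proofs for GP optimization

### B.1 Selecting a batch (proof of Lemma 3)

**Correctness.** With probability at least $1-\delta/2$, all calls to BatchVar are accurate. An accurate call deletes every point with $\sigma_S^2(x)\le\theta(x)$. It deletes only points with $\sigma_S^2(x)\le\rho\,\theta(x)$, and this bound persists as $S$ grows. It remains to show that $U$ becomes empty unless the cap is reached.

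Condition on the start of a pass. Let $\pi_i$ be the fraction of $U$ that is above threshold after $i-1$ draws, and set $\pi_i=0$ once the cap is reached. This sequence is non-increasing. Given the past, draw $i$ is appended with probability $\pi_i$. At most $q$ draws are appended, so
$$2q\,\mathbb E\pi_{2q+1}\le\sum_{i=1}^{2q}\mathbb E\pi_i\le q.$$

Let $N_s$ be the size of $U$ after $s$ passes, set to zero if the cap has been reached or a call has been inaccurate. We have shown that $\mathbb EN_s\le\frac12\mathbb EN_{s-1}$. Hence $\Pr(N_P>0)\le2^{-P}N_0\le\delta/2$.

**Cost.** The current posterior covariance of the $2q$ draws can be formed in time $O(n^\omega)$. Given the covariance $\Sigma$ of a list of draws, we process the list recursively. A single draw is decided by comparing its variance with its threshold. For a longer list, we process the first half, obtaining an accepted sublist $E$. We then process the second half with covariance
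$$\Sigma_{22}-\Sigma_{2E}(\Sigma_{EE}+\nu I)^{-1}\Sigma_{E2}.$$
This makes the same decisions as the sequential scan. Its cost obeys $t(s)\le2t(\lceil s/2\rceil)+O(s^\omega)$, and so is $O(q^\omega)$.

Computing $(K_{SS}+\nu I)^{-1}$ costs $O(n^\omega)$. Theorem 1 bounds the cost of step 2, and the number of passes is logarithmic. ∎

### B.2 Complexity and regret (proof of Theorem 3)

**Bounding the cap.** Suppose a call returns *full*. Each of its $q$ points had exact variance above $\nu$ when appended. By (2), $\det(I+K_{SS}/\nu)>2^q$.

Let $X$ contain $r$ copies of each point of $S$. It has $rq\le T$ elements, and
$$\det(I+K_{XX}/\lambda)=\det(I+rK_{SS}/\lambda)=\det(I+K_{SS}/\nu).$$
Thus $q\log2<2\gamma_T$, so $q<3\gamma_T$. Every cap tried is either $1$ or twice a filled cap. Every cap is therefore at most $\Gamma$, deterministically.

**Complexity analysis.** There are at most $B(1+\log_2T)$ calls to Cover. In each, $\kappa\le1+qr/\lambda\le1+T$, so each costs $\widetilde O(A\Gamma+\Gamma^\omega)$. The means cost $O(A\Gamma+\Gamma^\omega)$ per batch. Issuing the evaluations and averaging the feedback costs $O(T)$.

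**Confidence intervals.** We use the argument of Vakili et al. (2021). Condition on $S$ and $r$, which are independent of the noise in the current batch. For $a=(K_{SS}+\nu I)^{-1}K_{Sx}$, expanding the square gives
$$\sigma_S^2(x)=\Big\|\phi(x)-\sum_{s\in S}a_s\phi(s)\Big\|^2+\nu\|a\|^2.$$
So the bias of $\mu(x)=a^\top\bar y$ is at most $F\sigma_S(x)$. Its noise is Gaussian with variance $\xi^2\|a\|^2/r\le\xi^2\sigma_S^2(x)/\lambda$. With probability at least $1-\delta/2$, we therefore have $|\mu(x)-f(x)|\le\beta\sigma_S(x)/\sqrt\lambda$ for all candidates and batches.

With probability at least $1-\delta/2$, the conclusion of Lemma 3 holds in every call, with $\rho=2$. On both events, every completed batch $j\le B$ satisfies
$$|\mu(x)-f(x)|\le\beta\sqrt{2/r}\qquad\text{for all }x\in\mathcal A_j. \tag{4}$$

**Regret analysis.** Put $n_0=1$. We claim that, for $0\le j\le B$, the set $\mathcal A_{j+1}$ (if reached) contains a maximizer of $f$, and
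$$\max f-f(x)\le8\beta\sqrt{\Gamma/n_j}\qquad\text{for all }x\in\mathcal A_{j+1}. \tag{5}$$

All gaps are at most $2F\le2\beta$, which covers $j=0$. If batch $j$ is skipped, then the largest power of two $q\le n_j$ was filled. So $n_j<2q\le\Gamma$, and the same bound proves (5).

Otherwise, (4) shows that the maximizer survives and that each survivor has gap at most $4\beta\sqrt{2/r}$. Since $r\ge n_j/(2q)\ge n_j/(2\Gamma)$, this gives (5).

Batch $j$ makes at most $n_j$ evaluations in $\mathcal A_j$, and
$$\frac{n_j}{\sqrt{n_{j-1}}}\le\frac{2T^{1-2^{-j}}}{T^{1/2-2^{-j}}}=2\sqrt T.$$
Its regret is thus at most $16\beta\sqrt{\Gamma T}$. Because $n_B\ge T/2$, the final batch obeys the same bound. Summing over the $B+1$ batches completes the proof. ∎

### B.3 Greedy batches (proof of Proposition 2)

We use decreasing thresholds (Badanidiyuru and Vondrák, 2014). Let $\Delta(x)=\max\mu-\mu(x)$. For $\tau=\alpha,\ \alpha\rho^{-1/2},\ \alpha\rho^{-1},\dots$, call Cover on $\mathcal A$ with the current list, noise level $\lambda$ and
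$$\theta(x)=(\tau+\Delta(x))^2/\alpha^2.$$
The cap is the number of points still missing. Stop when a call returns *full*.

Suppose that the calls succeed. We claim that $\alpha\sigma(x)\le\rho(\tau+\Delta(x))$ for all $x$ throughout level $\tau$. At the first level this holds because $\sigma\le1$. A call that returns *done* gives
$$\alpha\sigma(x)\le\sqrt\rho\,(\tau+\Delta(x))\le\rho\big(\tau/\sqrt\rho+\Delta(x)\big),$$
which is the claim at the next level. A point $x_i$ appended at level $\tau$ therefore satisfies, for every $x$,
$$\mu(x_i)+\alpha\sigma_{i-1}(x_i)>\max\mu+\tau\ge\mu(x)+(\alpha/\rho)\sigma_{i-1}(x).$$

At a maximizer of $\mu$ we have $\Delta=0$ and $\sigma^2\ge1/\kappa$, where $\kappa=1+(m+p)/\lambda$. So a successful call can return *done* only if $\tau\ge\alpha/\sqrt{\rho\kappa}$. Hence $O(1+\varepsilon^{-1}\log\kappa)$ levels suffice. Splitting $\delta$ among them and applying Lemma 3 completes the proof. ∎

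## C Lower bounds

### C.1 Estimating variances (proof of Theorem 2)

**Part 1.** Let $\nu=1/4$. In one instance, all $m+N$ features are orthonormal and every variance is $1$. In each of $Nm$ other instances, one candidate has the same feature as one point of $S$, and its variance is $1/5$. The instances share $M$ and differ from the first in a single entry of $K_{SX}$. Distinguishing them from the first is unstructured search over $Nm$ entries, which needs $\Omega(Nm)$ evaluations.

**A common construction.** Let $E$ be an $n\times n$ Boolean matrix. Put $m=2n$, $\nu=1/(100n^2)$ and
$$Q=I-\frac1{2n}\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad K_{SS}=Q^{-1}.$$
Since $\|E\|\le n$, we have $\frac12I\preceq Q\preceq\frac32I$.

For $z=(z',z'')\in\{0,1\}^{2n}$, define a candidate $x_z$ by $K_{Sx_z}=z$ and $k(x_z,x_z)=\|z\|^2$. The kernel on $S\cup\{x_z\}$ is PSD, because its Schur complement is
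$$\|z\|^2-z^\top Qz=z'^\top Ez''/n\ge0.$$
The variance is
$$\sigma_S^2(x_z)=z'^\top Ez''/n+z^\top\big(Q-(Q^{-1}+\nu I)^{-1}\big)z.$$
The last term lies between $0$ and $\nu\|Q\|^2\|z\|^2\le1/(20n)$. Therefore
$$\sigma_S^2(x_z)\le\frac1{20n}\ \text{ if }z'^\top Ez''=0,\qquad \sigma_S^2(x_z)\ge\frac1n\ \text{ otherwise.} \tag{6}$$
An estimate with $\varepsilon=1/2$ separates the two cases. Here and below, dividing the kernel and $\nu$ by a common polynomial factor enforces $k(x,x)\le1$ without changing relative errors.

**Part 2.** Henzinger et al. (2015) prove that the OMv conjecture rules out the following: preprocess $E$ in polynomial time, then decide whether $z'^\top Ez''>0$ for $n$ pairs arriving online, in total time $O(n^{3-a'})$ for some $a'>0$, with error probability at most $1/3$.

We preprocess the posterior above. For each pair, we run the assumed algorithm on $N$ copies of $x_z$. After $O(n)$ work, each kernel evaluation takes constant time. We repeat the run $O(\log n)$ times, undo its memory writes after each repetition, and take a majority vote in (6). The total time is $\widetilde O(n^{3-a}+n^2)$.

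**Part 3.** Take $N$ vectors $z_1,\dots,z_N$ with candidates $x_1,\dots,x_N$. We show that either assumed algorithm decides all the conditions $z_i'^\top Ez_i''>0$ in time $\widetilde O(Nn+n^\omega)$.

For the first kind, set $k(x_i,x_j)=z_i^\top Qz_j$ for $i\ne j$. The Schur complement of $K_{SS}$ is diagonal and nonnegative, so the kernel is PSD. The algorithm never requests these entries, so we need not compute them. Then (6) applies.

For the second kind, set $k(x_i,x_j)=0$ for $i\neq j$ and $k(x_i,x_i)=3nN+\|z_i\|^2$. The matrix $(z_i^\top Qz_j)_{ij}$ is PSD with trace at most $3nN$, so the kernel is again PSD. Each variance equals $3nN$ plus the variance in (6), and is at most $5nN$. Taking $\varepsilon=1/(20n^2N)$ gives additive error at most $1/(4n)$, which separates the two cases.

Now take a graph with $V$ vertices. Set $N=V$ and $n=\lceil V^{1/(\omega-1)}\rceil$, and split the vertices into $O(V/n)$ blocks of size $n$, padding with isolated vertices. For each ordered pair of blocks, possibly equal, let $E$ be their adjacency matrix. Let $z_i$ record the neighbors of vertex $i$ in the two blocks. The graph has a triangle exactly when $z_i'^\top Ez_i''>0$ for some pair of blocks and some $i$.

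Each pair costs $\widetilde O(Vn+n^\omega)=\widetilde O(Vn)$, including repetitions to reduce the error probability. The total is $\widetilde O(V^3/n)$, and
$$3-\frac1{\omega-1}=\omega-\frac{(\omega-2)^2}{\omega-1}.\qquad∎$$

### C.2 GP optimization (proof of Proposition 1)

Color the candidates independently and uniformly with $D$ colors. Let $k(x,x')$ be $1$ if the colors agree and $0$ otherwise. The *null run* uses this kernel and $f=0$. The *$x$-run* uses $f=0$ and the same randomness, but gives $x$ a new color of its own.

Call $x$ *matched* if the null run observes $k(x,x')=1$ for some $x'\ne x$. The two runs agree until $x$ is matched. The $x$-run is independent of the original color of $x$. So the probability that $x$ is matched within its first $\lfloor D/16\rfloor$ off-diagonal kernel evaluations is at most $1/16$.

In the null run, at most $A/16$ candidates take part in more than $D/16$ kernel evaluations, by the assumed budget. At most $A/16$ candidates are selected more than $16T/A$ times. By averaging, some fixed $x$ is unmatched and selected at most $16T/A$ times with probability at least $13/16$. Let $\mathcal E$ be the event that $x$ is selected at most $16T/A$ times. Then $\mathcal E$ has probability at least $13/16$ in the $x$-run.

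Keep the kernel of the $x$-run, which has rank at most $D+1$. Change $f(x)$ to
$$h=\min\{1,\sqrt{A/T}/8\}.$$
The new function has norm $h\le1$. The event $\mathcal E$ depends on the feedback at $x$ only through its first $\lfloor16T/A\rfloor$ values. Their laws under the two functions have Kullback–Leibler divergence at most $(16T/A)h^2/2\le1/8$. By Pinsker's inequality, $\mathcal E$ now has probability at least $13/16-1/4>1/2$.

On $\mathcal E$ the regret is at least $hT/2$, because $A\ge32$. The expected regret is therefore at least $hT/4$ on average over the colorings, and hence for some coloring. ∎
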